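# A Short Proof of Strong Convergence for the Viscosity-Projection Method with a Meir–Keeler Contraction

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wen's viscosity-projection method approximates a common solution of two finite families of problems in a Hilbert space: generalized equilibrium problems with inverse strongly monotone operators, and fixed point problems for uniformly Lipschitz asymptotically strict pseudocontractions in the intermediate sense. We give a short proof of its strong convergence under the original hypotheses, which include a nonempty bounded solution set and bounds on the parameters. The proof consists of a direct Cauchy argument and one descent inequality. Beyond elementary Hilbert space geometry, it quotes only the existence of the resolvents that define the method. It also shows that continuity can replace the uniform Lipschitz condition.

## 1. Introduction

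Throughout, $C$ is a nonempty closed convex set in a real Hilbert space $H$. Given $F:C\times C\to\mathbb R$ and $A:C\to H$, we write $\mathrm{EP}(F,A)$ for the set of $x\in C$ that solve the generalized equilibrium problem
$$F(x,y)+\langle Ax,y-x\rangle\ge0,\qquad\forall y\in C.\tag{1}$$
The operator $A$ is *$\mu$-inverse strongly monotone*, where $\mu>0$, if
$$\langle Ax-Ay,x-y\rangle\ge\mu\|Ax-Ay\|^2,\qquad\forall x,y\in C.\tag{2}$$
Such an operator is $1/\mu$-Lipschitz.

A mapping $T:C\to C$, with fixed point set $\mathrm{Fix}(T)$, is *uniformly Lipschitz* if its powers have a common Lipschitz constant. It is an *asymptotically $\lambda$-strict pseudocontraction in the intermediate sense* [1], where $0\le\lambda<1$, if
$$\|T^nx-T^ny\|^2\le k_n\|x-y\|^2+\lambda\|(x-T^nx)-(y-T^ny)\|^2+e_n\tag{3}$$
for all $x,y\in C$ and $n\ge1$, with $1\le k_n\to1$ and $0\le e_n\to0$. For a finite family of such mappings, $\lambda$, $k_n$ and $e_n$ denote the maxima over the family, so that (3) holds for every member.

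A mapping $f:C\to C$ is a *Meir–Keeler contraction* [2] if each $\epsilon>0$ admits a $\delta>0$ such that, for $x,y\in C$,
$$\|x-y\|<\epsilon+\delta\quad\Longrightarrow\quad\|f(x)-f(y)\|<\epsilon.\tag{4}$$
Taking $\epsilon=\|x-y\|$ shows that $\|f(x)-f(y)\|<\|x-y\|$ whenever $x\ne y$.

In 2012, Kimura and Nakajo [3] used these contractions to combine Moudafi's viscosity method [4] with the shrinking projection method of Takahashi, Takeuchi and Kubota [5]. In 2013, building on this work and on the hybrid schemes of [1, 6], Wen [7] studied the iteration
$$\begin{aligned}
&x_1\in C,\qquad C_1=C,\\
&u_n=F^{A_M}_{r_{M,n}}\cdots F^{A_1}_{r_{1,n}}x_n,\\
&z_n=(1-\beta_n)u_n+\beta_nT_{i(n)}^{h(n)}u_n,\\
&y_n=(1-\alpha_n)u_n+\alpha_nz_n,\\
&C_{n+1}=\{w\in C_n:\|y_n-w\|^2\le\|x_n-w\|^2+\theta_n\},\\
&x_{n+1}=P_{C_{n+1}}f(x_n).
\end{aligned}\tag{5}$$
Here $P$ denotes metric projection, $F_r^{A_m}$ is the resolvent step for $(F_m,A_m)$ defined in (7) below, and $n=(h(n)-1)N+i(n)$ with $1\le i(n)\le N$. The solution set and the error term are
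$$\Omega=\bigcap_{i=1}^N\mathrm{Fix}(T_i)\cap\bigcap_{m=1}^M\mathrm{EP}(F_m,A_m),$$
$$\theta_n=(k_{h(n)}-1)\rho_n^2+e_{h(n)},\qquad\rho_n=\sup_{p\in\Omega}\|x_n-p\|.$$
The main result of that paper is the following.

**Theorem W** ([7, Theorem 10]). *For $1\le m\le M$, suppose that $F_m$ satisfies conditions (A1)–(A4) of Section 2 and that $A_m:C\to H$ is $\mu_m$-inverse strongly monotone. Suppose that $T_1,\dots,T_N:C\to C$ are uniformly Lipschitz and satisfy (3), that $f:C\to C$ is a Meir–Keeler contraction, and that $\Omega$ is nonempty and bounded. If*
$$0<a\le\alpha_n\le1,\qquad0<b\le\beta_n\le1-\lambda,\qquad0<c\le r_{m,n}\le d<2\mu_m$$
*for all $m$ and $n$, then the sequence $\{x_n\}$ in (5) converges strongly to $q=P_\Omega f(q)$.*

The proof in [7], the only one we know in this generality, rests on nine quoted lemmas and runs through more than fifty numbered formulas. The theorem of [3] does not apply directly, since it allows no error term $\theta_n$. The recent shrinking projection theorems of Uba [8, 9] treat countable families in Banach spaces. However, they project a constant anchor rather than $f(x_n)$, and they assume that the solution set is closed and convex.

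Our aim is to prove Theorem W with much less machinery. There are four simplifications.

1. We show directly that $\{x_n\}$ is Cauchy. This replaces the Meir–Keeler fixed point theorem, Suzuki's contraction lemma, Tsukada's theorem on Mosco convergence, and the case analysis in [7].
2. One monotonicity inequality handles the equilibrium problems. It replaces two rounds of residual estimates in [7], as well as the Minty-type limiting argument used in [7–9].
3. The limit satisfies $T_i^hq\to q$ as $h\to\infty$, so it is fixed by $T_i$. Neither a demiclosedness principle nor a comparison of successive cycles is needed.
4. Closedness and convexity of $\Omega$ follow from the convergence argument itself.

Several ingredients are borrowed. Splitting a segment to exploit (4) is the idea behind Suzuki's lemma [10, Proposition 2]; see also [11, Lemma 2.2]. Kohlenbach and Pinto [11] use approximate fixed points in place of the limit in their analysis of viscosity iterations of Browder and Halpern type. The Cauchy argument for nested projections of a single point is classical and appears, for example, in [8]. Inequality (9) is the known averagedness estimate for a forward–backward step (see [12]), and comparing resolvents with different parameters is a standard device (see [13]). We prove each of these in the form we need.

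## 2. Preliminaries

For a nonempty closed convex set $K\subset H$, the projection $P_K$ is nonexpansive, and a point $z\in K$ equals $P_Ku$ exactly when
$$\langle u-z,z-w\rangle\ge0,\qquad\forall w\in K.\tag{6}$$

The conditions on a bifunction $F$ are the usual ones. For all $x,y,z\in C$:

- (A1) $F(x,x)=0$;
- (A2) $F(x,y)+F(y,x)\le0$;
- (A3) $\limsup_{t\downarrow0}F(tz+(1-t)x,y)\le F(x,y)$;
- (A4) $F(x,\cdot)$ is convex and lower semicontinuous.

Under these conditions, for every $w\in H$ and $r>0$ there is a $z\in C$ with $F(z,y)+r^{-1}\langle y-z,z-w\rangle\ge0$ for all $y\in C$ [14, 15]. This existence statement is already needed to write down (5), and it is the only theorem we quote. For $x\in C$, the choice $w=x-rAx$ gives a point $z\in C$ with
$$F(z,y)+\langle Ax,y-z\rangle+\frac1r\langle y-z,z-x\rangle\ge0,\qquad\forall y\in C.\tag{7}$$

Suppose that $z$ solves (7) for the data $(x,r)$ and that $z'$ solves it for $(x',s)$. Test each inequality at the other solution, add, and use (A2). The result is
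$$\Big\langle\frac{x-z}{r}-\frac{x'-z'}{s},\,z-z'\Big\rangle\ge\langle Ax-Ax',z-z'\rangle.\tag{8}$$
With $(x',s)=(x,r)$ this gives $z=z'$, so we may write $z=F_r^Ax$. Comparing (7) with (1) shows that $F_r^Ap=p$ if and only if $p\in\mathrm{EP}(F,A)$.

**Lemma 1.** *Suppose that $F$ satisfies (A1)–(A4) and that $A$ is $\mu$-inverse strongly monotone.*

*(i) If $x\in C$, $z=F_r^Ax$ and $p\in\mathrm{EP}(F,A)$, then*
$$\|z-p\|^2\le\|x-p\|^2-\Big(1-\frac r{2\mu}\Big)\|x-z\|^2.\tag{9}$$

*(ii) If $x_n\to q$ in $C$ and $F^A_{r_n}x_n\to q$, where $r_n\ge c>0$, then $q\in\mathrm{EP}(F,A)$.*

*Proof.* (i) Put $\sigma=\|Ax-Ap\|$. By (8) with $x'=z'=p$, and then by (2),
$$\langle x-z,z-p\rangle\ge r\langle Ax-Ap,z-p\rangle\ge r\big(\mu\sigma^2-\sigma\|x-z\|\big)\ge-\frac r{4\mu}\|x-z\|^2.$$
Insert this in $\|x-p\|^2=\|x-z\|^2+2\langle x-z,z-p\rangle+\|z-p\|^2$.

(ii) Apply (8) to the data $(x_n,r_n)$ and $(q,1)$, and let $n\to\infty$. Since $A$ is continuous, we get $-\|q-F_1^Aq\|^2\ge0$. Hence $F_1^Aq=q$. ∎

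The next lemma shows that the iterates converge however the nested sets are chosen.

**Lemma 2.** *Let $C=C_1\supset C_2\supset\cdots$ be closed convex sets with nonempty intersection $D$, and let $f:C\to C$ be a Meir–Keeler contraction. If $x_1\in C$ and $x_{n+1}=P_{C_{n+1}}f(x_n)$, then $\{x_n\}$ converges strongly to a point $q$ with $q=P_Df(q)$.*

*Proof.* Fix $u\in H$ and put $w_n=P_{C_n}u$. The numbers $\|u-w_n\|$ are nondecreasing and at most $\mathrm{dist}(u,D)$. For $j\ge n$, (6) gives $\|w_j-w_n\|^2\le\|u-w_j\|^2-\|u-w_n\|^2$. So $\{w_n\}$ converges, and its limit lies in $D$ within distance $\mathrm{dist}(u,D)$ of $u$. Thus
$$P_{C_n}u\to P_Du,\qquad\forall u\in H.\tag{10}$$

Put $g=P_Df$ and $\tau=\inf_{v\in C}\|g(v)-v\|$. Then $\tau=0$. Otherwise, take $\delta$ from (4) for $\epsilon=\tau$ and choose $v$ with $\|g(v)-v\|<\tau+\delta$. This gives $\|g(g(v))-g(v)\|<\tau$, which is impossible.

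Now fix $\epsilon>0$. By (4), there is a $\delta\in(0,\epsilon]$ such that $\|x-y\|\le\epsilon+2\delta$ implies $\|f(x)-f(y)\|\le\epsilon$. Then
$$\|f(x)-f(y)\|\le\max\{\epsilon,\ \|x-y\|-2\delta\},\qquad\forall x,y\in C.\tag{11}$$
Indeed, if $\|x-y\|>\epsilon+2\delta$, take $z$ on the segment $[x,y]$ with $\|x-z\|=\epsilon+2\delta$. As $f$ is nonexpansive, $\|f(x)-f(y)\|\le\epsilon+\|z-y\|=\|x-y\|-2\delta$.

Choose $v\in C$ with $\|g(v)-v\|<\delta$. By (10) and (11), for all large $n$,
$$\begin{aligned}
\|x_{n+1}-v\|&\le\|f(x_n)-f(v)\|+\|P_{C_{n+1}}f(v)-v\|\\
&\le\max\{\epsilon+\delta,\ \|x_n-v\|-\delta\}.
\end{aligned}$$
So the distance to $v$ drops by at least $\delta$ per step until it is at most $\epsilon+\delta$, and it never exceeds that value afterwards. A tail of $\{x_n\}$ therefore lies in a ball of radius $2\epsilon$. Since $\epsilon$ was arbitrary, $\{x_n\}$ is Cauchy.

Let $q\in C$ be its limit. We have $\|x_{n+1}-P_{C_{n+1}}f(q)\|\le\|x_n-q\|\to0$, so (10) gives $q=P_Df(q)$. ∎

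## 3. Main Results

**Theorem 3.** *Under the hypotheses of Theorem W, the iteration (5) is well defined, $\Omega$ is closed and convex, and $\{x_n\}$ converges strongly to the unique point $q$ with $q=P_\Omega f(q)$.*

*Proof.* Write $S_n=T_{i(n)}^{h(n)}$ and $t_n=\alpha_n\beta_n$, so that
$$y_n=(1-t_n)u_n+t_nS_nu_n,\qquad ab\le t_n\le1-\lambda.\tag{12}$$
Let $v_n^0=x_n$ and $v_n^m=F^{A_m}_{r_{m,n}}v_n^{m-1}$, so that $v_n^M=u_n$. Put
$$\Delta_n=\sum_{m=1}^M\|v_n^m-v_n^{m-1}\|^2,\qquad\kappa=\min_{m}\Big(1-\frac d{2\mu_m}\Big)>0.$$
The argument has four steps.

*Step 1. The iteration is well defined and $\Omega\subset C_n$.* Suppose that $x_n\in C$ and a closed convex set $C_n\supset\Omega$ have been constructed, as is the case for $n=1$. Since $\Omega$ is bounded, $\rho_n$ is finite. For $p\in\Omega$, applying Lemma 1(i) $M$ times gives
$$\|u_n-p\|^2\le\|x_n-p\|^2-\kappa\Delta_n\le\rho_n^2.$$
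Hence (3) yields $\|S_nu_n-p\|^2\le\|u_n-p\|^2+\lambda\|u_n-S_nu_n\|^2+\theta_n$. By (12),
$$\begin{aligned}
\|y_n-p\|^2&=(1-t_n)\|u_n-p\|^2+t_n\|S_nu_n-p\|^2-t_n(1-t_n)\|u_n-S_nu_n\|^2\\
&\le\|u_n-p\|^2+t_n\theta_n-t_n(1-\lambda-t_n)\|u_n-S_nu_n\|^2\\
&\le\|x_n-p\|^2-\kappa\Delta_n+\theta_n.
\end{aligned}\tag{13}$$
Thus $\Omega\subset C_{n+1}$. The inequality defining $C_{n+1}$ is affine in $w$, because $\|w\|^2$ cancels. So $C_{n+1}$ is nonempty, closed and convex, and $x_{n+1}$ exists.

*Step 2. The sequences $x_n$, $y_n$, $v_n^m$ and $S_nu_n$ have a common limit.* The set $D=\bigcap_nC_n$ contains $\Omega$, so Lemma 2 gives $x_n\to q=P_Df(q)$. In particular, $\{\rho_n\}$ is bounded and $\theta_n\to0$. Since $x_{n+1}\in C_{n+1}$,
$$\|y_n-x_{n+1}\|^2\le\|x_n-x_{n+1}\|^2+\theta_n\to0,\tag{14}$$
and so $y_n\to q$. Now (13), for any fixed $p\in\Omega$, forces $\Delta_n\to0$. Hence $v_n^m\to q$ for every $m$, and in particular $u_n\to q$. Finally, (12) gives $S_nu_n=u_n+(y_n-u_n)/t_n\to q$.

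*Step 3. The limit lies in $\Omega$.* Both $v_n^{m-1}$ and $v_n^m$ tend to $q$, so $q\in\mathrm{EP}(F_m,A_m)$ by Lemma 1(ii). If $L$ is a common Lipschitz constant for the powers of $T_1,\dots,T_N$, then
$$\|S_nu_n-S_nq\|\le L\|u_n-q\|\to0,\tag{15}$$
and therefore $S_nq\to q$. Along $n=(h-1)N+i$ with $i$ fixed, this says that $T_i^hq\to q$ as $h\to\infty$. By continuity, $T_iq=\lim_hT_i^{h+1}q=q$.

*Step 4. Identification of the limit.* Steps 1–3 did not use closedness or convexity of $\Omega$. Let $w$ lie in the closed convex hull of $\Omega$, and apply those steps with $f$ replaced by the constant mapping $w$. The resulting intersection $D'$ is closed and convex and contains $\Omega$, so it contains $w$. The resulting limit is thus $P_{D'}w=w$, and Step 3 gives $w\in\Omega$. Hence $\Omega$ is closed and convex.

For the original $f$, the point $q$ is nearest to $f(q)$ in $D$, and $q\in\Omega\subset D$. Therefore $q=P_\Omega f(q)$. It is the only such point, since $P_\Omega f$ strictly decreases nonzero distances. ∎

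The same proof gives two further results. The first weakens a hypothesis.

**Theorem 4.** *Theorem 3 remains true if the mappings $T_i$ are only continuous instead of uniformly Lipschitz, all other hypotheses being kept.*

*Proof.* Apart from continuity, the Lipschitz condition was used only in (15). As a substitute we use a variant of an estimate from [1]. Taking square roots in (3) and applying the triangle inequality gives
$$(1-\sqrt\lambda)\,\|S_nu_n-S_nq\|\le\big(\sqrt{k_{h(n)}}+\sqrt\lambda\big)\|u_n-q\|+\sqrt{e_{h(n)}}\to0.$$
The rest of the proof is unchanged. ∎

The second contains the hybrid version [7, Theorem 11].

**Theorem 5.** *Assume the hypotheses of Theorem 4. Put $Q_1=C$ and replace the last two lines of (5) by*
$$\begin{aligned}
K_n&=\{w\in C:\|y_n-w\|^2\le\|x_n-w\|^2+\theta_n\},\\
x_{n+1}&=P_{K_n\cap Q_n}f(x_n),\\
Q_{n+1}&=\{w\in Q_n:\langle f(x_n)-x_{n+1},x_{n+1}-w\rangle\ge0\}.
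\end{aligned}$$
*Then $\{x_n\}$ converges strongly to $q=P_\Omega f(q)$.*

*Proof.* The sets $K_n$ and $Q_n$ are closed and convex. We have $\Omega\subset K_n$ by (13), and $K_n\cap Q_n\subset Q_{n+1}$ by (6). By induction, the iteration is well defined and $\Omega\subset Q_n$ for all $n$. Since $x_{n+1}\in Q_{n+1}$, (6) also shows that $x_{n+1}=P_{Q_{n+1}}f(x_n)$, so Lemma 2 applies to $\{Q_n\}$. Inequality (14) holds because $x_{n+1}\in K_n$. Steps 2–4, with the modification in Theorem 4, now apply with $D=\bigcap_nQ_n$. ∎

## References

[1] D. R. Sahu, H. K. Xu, and J. C. Yao, "Asymptotically strict pseudocontractive mappings in the intermediate sense," *Nonlinear Analysis*, vol. 70, pp. 3502–3511, 2009.

[2] A. Meir and E. Keeler, "A theorem on contraction mappings," *Journal of Mathematical Analysis and Applications*, vol. 28, pp. 326–329, 1969.

[3] Y. Kimura and K. Nakajo, "Viscosity approximations by the shrinking projection method in Hilbert spaces," *Computers and Mathematics with Applications*, vol. 63, pp. 1400–1408, 2012.

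[4] A. Moudafi, "Viscosity approximation methods for fixed-points problems," *Journal of Mathematical Analysis and Applications*, vol. 241, pp. 46–55, 2000.

[5] W. Takahashi, Y. Takeuchi, and R. Kubota, "Strong convergence theorems by hybrid methods for families of nonexpansive mappings in Hilbert spaces," *Journal of Mathematical Analysis and Applications*, vol. 341, pp. 276–286, 2008.

[6] C. S. Hu and G. Cai, "Convergence theorems for equilibrium problems and fixed point problems of a finite family of asymptotically k-strictly pseudocontractive mappings in the intermediate sense," *Computers and Mathematics with Applications*, vol. 61, pp. 79–93, 2011.

[7] D.-J. Wen, "Viscosity-projection method for a family of general equilibrium problems and asymptotically strict pseudocontractions in the intermediate sense," 2013.

[8] M. O. Uba, "A hybrid method for countable equilibrium, variational inequality and maximal monotone inclusion problems with fixed point constraints," arXiv:2606.00575, 2026.

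[9] M. O. Uba, "A viscosity-Halpern hybrid scheme for countable families of equilibrium and variational inequality problems," arXiv:2606.03088, 2026.

[10] T. Suzuki, "Moudafi's viscosity approximations with Meir-Keeler contractions," *Journal of Mathematical Analysis and Applications*, vol. 325, pp. 342–352, 2007.

[11] U. Kohlenbach and P. Pinto, "Quantitative translations for viscosity approximation methods in hyperbolic spaces," arXiv:2102.03981, 2021.

[12] P. L. Combettes and I. Yamada, "Compositions and convex combinations of averaged nonexpansive operators," arXiv:1407.5100, 2014.

[13] S. Takahashi and W. Takahashi, "Strong convergence theorem for a generalized equilibrium problem and a nonexpansive mapping in a Hilbert space," *Nonlinear Analysis*, vol. 69, pp. 1025–1033, 2008.

[14] E. Blum and W. Oettli, "From optimization and variational inequalities to equilibrium problems," *The Mathematics Student*, vol. 63, pp. 123–145, 1994.

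[15] P. L. Combettes and S. A. Hirstoaga, "Equilibrium programming in Hilbert spaces," *Journal of Nonlinear and Convex Analysis*, vol. 6, pp. 117–136, 2005.
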